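\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Ha}{\mathcal{H}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{defi}[lemma]{Definition}

\title{An elementary proof of fidelity uncertainty relations\\ for random unitary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, with explicit constants, of Adamczak's fidelity uncertainty relation. If $\varepsilon\in(0,1)$ and $t,d_B\ge 100/\varepsilon$, then $t$ independent Haar unitary transformations of a bipartite space of dimension $d=d_Ad_B$ satisfy the $\varepsilon$-fidelity uncertainty relation on the first subsystem with probability at least $1-e^{-\varepsilon dt/40}$.

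The proof uses no chaining, no concentration theorem and no net. A scalar inequality compares the Hellinger distance with a Hermitian form, and two contractions of the probability simplex supply the required volume estimates. The same argument recovers the fact that a single random unitary suffices for product states, provided that $d_A,d_B\ge 200/\varepsilon$.
\end{abstract}

\section{Introduction}

\subsection{General overview}

An uncertainty relation for a family of measurements says that, in every state of the system, the outcome of a typical member of the family is hard to predict. Random bases have been a source of strong relations of this kind since the work of Hayden, Leung, Shor and Winter \cite{HLSW}. For the Shannon entropy, bounds optimal up to an additive constant were found in \cite{ALPZ}, and precise asymptotics for a fixed number of bases were obtained recently in \cite{ABBG}.

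Motivated by information locking, Fawzi, Hayden and Sen \cite{FHS} asked for outcomes which are close to uniformly distributed, at the price of leaving a small subsystem unmeasured. Their setting is a space $\Ha=\Ha_A\otimes\Ha_B$, whose factors are complex Hilbert spaces of dimensions $d_A$ and $d_B$. Put $d=d_Ad_B$, fix an orthonormal basis $\{|a\ra\colon a\in[d_A]\}$ of $\Ha_A$, where $[n]=\{1,\ldots,n\}$, and let $P_a=|a\ra\la a|\otimes\id_{\Ha_B}$. Measuring the first subsystem in a pure state $\psi$ gives the outcome $a$ with probability
\begin{displaymath}
p^A_\psi(a)=\la\psi|P_a|\psi\ra .
\end{displaymath}
We write $S_\Ha$ for the unit sphere of $\Ha$, $u$ for the uniform distribution on $[d_A]$, and $D_{TV}(p,q)=\frac12\sum_a|p(a)-q(a)|$. Unitary transformations $U_1,\ldots,U_t$ of $\Ha$ satisfy the \emph{$\varepsilon$-metric uncertainty relation} on $\Ha_A$ if
\begin{equation}\label{eq:mur}
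\frac1t\sum_{k=1}^t D_{TV}(p^A_{U_k\psi},u)\le\varepsilon\qquad\text{for all }\psi\in S_\Ha .
\end{equation}
Using concentration of measure and a net, Fawzi, Hayden and Sen proved \eqref{eq:mur} for random unitaries with $d_B$ of order $\varepsilon^{-2}$ and $t$ of order $\varepsilon^{-2}\log(2/\varepsilon)$.

\subsection{Fidelity uncertainty relations}

The classical fidelity and the Hellinger distance of two probability vectors are given by
\begin{displaymath}
F(p,q)=\sum_a\sqrt{p(a)q(a)},\qquad
D_H(p,q)^2=\frac12\sum_a\Big(\sqrt{p(a)}-\sqrt{q(a)}\Big)^2=1-F(p,q).
\end{displaymath}

\begin{defi}[\cite{Ada}]
Unitary transformations $U_1,\ldots,U_t$ of $\Ha$ satisfy the $\varepsilon$-fidelity uncertainty relation on $\Ha_A$ if
\begin{equation}\label{eq:fur}
\frac1t\sum_{k=1}^t F(p^A_{U_k\psi},u)\ge 1-\varepsilon\qquad\text{for all }\psi\in S_\Ha .
\end{equation}
\end{defi}

Factoring $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and using the Cauchy--Schwarz inequality gives $D_{TV}\le\sqrt2D_H$. A second use of that inequality, for the average over $k$, shows that \eqref{eq:fur} implies the $\sqrt{2\varepsilon}$-metric uncertainty relation.

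The main theorem of Adamczak \cite[Theorem 2.1]{Ada} states that there are absolute constants $C_1,C_2$ such that, for $\varepsilon\in(0,1)$ and $t,d_B\ge C_1/\varepsilon$, independent Haar unitaries satisfy \eqref{eq:fur} with probability at least $1-2e^{-\varepsilon dt/C_2}$. This removes the logarithm from the result of \cite{FHS}, and he shows that both conditions have the optimal order when $d_A>1$.

His proof, the only one we know of, adapts a method of Schechtman \cite{Sch}. It first bounds the increments of a process indexed by the states, by conditioning the Haar matrices and applying concentration on a product of spheres. It then uses Talagrand's majorizing measure theorem \cite{Tal}, an estimate of the mean fidelity from \cite{FHS}, and concentration on a product of unitary groups. For the whole sphere Dudley's bound could take the place of Talagrand's theorem, but chaining and the other steps would remain.

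The proof below needs only the spectral theorem and the distribution of the squared coordinates of a random unit vector. It has two ingredients.
\begin{itemize}
\item Proposition \ref{prop:spread} is deterministic. If the average squared Hellinger distance exceeds $\varepsilon$ at one state, then it exceeds $\varepsilon/20$ on at least a fraction $4^{1-d}$ of the sphere.
\item Proposition \ref{prop:moment} bounds an exponential moment of the squared Hellinger distance at a single random state.
\end{itemize}
The theorem follows from these by Fubini's theorem.

Several ideas come from earlier work. Detecting a bad state by means of a random one, at a cost exponential in the dimension, is due to Hastings \cite{Has}; see also Brand\~ao and Horodecki \cite{BH}. In a similar spirit, Aubrun \cite{Aub} removed a logarithm from a theorem of \cite{HLSW} by using linearity in $|\psi\ra\la\psi|$ and a net of constant mesh. Fukuda \cite{Fuk} used such a net to avoid the chaining in the proof of Hastings' theorem from \cite{ASW}. The contraction in the proof of Proposition \ref{prop:moment} is the standard argument showing that $\int e^{-V/2}\le 2^n\int e^{-V}$ for a convex function $V$ on $\R^n$ with $V(0)=0$.

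The arguments of Aubrun and Fukuda concern norms, and $D_H(p,u)$ is not a norm of $p-u$. The two obvious norms do not give the theorem. The bound $D_H^2\le D_{TV}$ leads to $t$ of order $\varepsilon^{-2}$. The bound $D_H(p,u)^2\le d_A\|p-u\|_2^2$ depends on the dimension, since at a state in the range of $U_1^\dag P_1$ the average of its right-hand side is at least $(d_A-1)/t$. Our contribution is the linearization in Lemma \ref{le:linear}, which loses only a constant factor. Operators of the same shape, with signs in place of our weights, represent the total variation distance in the proof of the lower bound \cite[Theorem 2.10]{Ada}.

\section{Main results}

\subsection{Notation}

The uniform probability measure on $S_\Ha$ is denoted by $\sigma$, while $\p$ and $\E$ refer to the random unitaries. The symbol $\|\cdot\|$ stands for the Hilbert norm of a vector and for the operator norm of an operator. Logarithms are natural.

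We equip the simplex $\Delta_{n-1}=\{p\in[0,\infty)^n\colon\sum_ip(i)=1\}$ with the $(n-1)$-dimensional Lebesgue measure $dp$ (a unit mass if $n=1$), and use one classical fact. Suppose that $\Ha$ is an orthogonal sum of $n$ subspaces of dimension $m$, and that $\phi$ has law $\sigma$. Then the vector of squared norms of the $n$ components of $\phi$ has the Dirichlet density
\begin{equation}\label{eq:dirichlet}
f(p)=c_{n,m}\prod_{i=1}^n p(i)^{m-1},\qquad p\in\Delta_{n-1},
\end{equation}
where $c_{n,m}$ is a normalizing constant. In particular, for $m=1$ this vector is uniformly distributed on the simplex. To see \eqref{eq:dirichlet}, write $\phi=g/\|g\|$ with $g$ a standard complex Gaussian vector. The squared norms $\gamma_i$ of the components of $g$ are independent, with densities proportional to $\gamma^{m-1}e^{-\gamma}$. After the substitution $\gamma_i=rp(i)$, whose Jacobian is proportional to $r^{n-1}$, their joint density becomes a multiple of $r^{nm-1}e^{-r}f(p)$.

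\subsection{Fidelity uncertainty relations}

The following is \cite[Theorem 2.1]{Ada} with $C_1=100$ and $C_2=40$, and without the factor $2$ in the probability estimate.

\begin{theorem}\label{th:fur}
Let $\varepsilon\in(0,1)$, $d_B\ge100/\varepsilon$ and $t\ge100/\varepsilon$, and let $d_A$ be arbitrary. With probability at least $1-e^{-\varepsilon dt/40}$, independent Haar distributed unitary transformations $U_1,\ldots,U_t$ of $\Ha$ satisfy the $\varepsilon$-fidelity uncertainty relation on $\Ha_A$, and hence also the $\sqrt{2\varepsilon}$-metric uncertainty relation.
\end{theorem}

Given $U_1,\ldots,U_t$, put
\begin{displaymath}
Z(\psi)=\frac1t\sum_{k=1}^tD_H(p^A_{U_k\psi},u)^2,\qquad\psi\in S_\Ha .
\end{displaymath}
This is a jointly continuous function of $\psi$ and the unitaries, and \eqref{eq:fur} means that $\max_\psi Z(\psi)\le\varepsilon$. The next two propositions hold in all dimensions.

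\begin{prop}\label{prop:spread}
For arbitrary unitary transformations $U_1,\ldots,U_t$ of $\Ha$ and every $\psi\in S_\Ha$,
\begin{displaymath}
\sigma\big\{\phi\colon Z(\phi)\ge Z(\psi)/20\big\}\ge4^{1-d}.
\end{displaymath}
\end{prop}

\begin{prop}\label{prop:moment}
We have
\begin{displaymath}
\int_{S_\Ha}\exp\Big((d-d_A)D_H(p^A_\phi,u)^2\Big)\,d\sigma(\phi)\le2^{d_A-1}.
\end{displaymath}
\end{prop}

\subsubsection{Propositions \ref{prop:spread} and \ref{prop:moment} imply Theorem \ref{th:fur}}

Let $\lambda=t(d-d_A)$. For fixed $\phi\in S_\Ha$ the vectors $U_1\phi,\ldots,U_t\phi$ are independent with law $\sigma$, so Proposition \ref{prop:moment} gives $\E e^{\lambda Z(\phi)}\le2^{td_A}$. On the event $\{\max Z>\varepsilon\}$, Proposition \ref{prop:spread} gives $\int e^{\lambda Z}d\sigma\ge4^{-d}e^{\lambda\varepsilon/20}$. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
4^{-d}e^{\lambda\varepsilon/20}\,\p(\max Z>\varepsilon)\le\E\int e^{\lambda Z(\phi)}\,d\sigma(\phi)\le2^{td_A}.
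\end{equation}
Therefore
\begin{displaymath}
\p(\max Z>\varepsilon)\le\exp\Big(\varepsilon dt\Big(\frac{\log4}{\varepsilon t}+\frac{\log2}{\varepsilon d_B}+\frac1{20d_B}-\frac1{20}\Big)\Big).
\end{displaymath}
If $t,d_B\ge100/\varepsilon$, the three positive terms add up to at most $(\log8+\frac1{20})/100<\frac1{40}$. This proves the theorem. \qed

\subsubsection{Proof of Proposition \ref{prop:spread}}

We first pass from $Z$ to a Hermitian form.

\begin{lemma}\label{le:linear}
For arbitrary unitaries $U_1,\ldots,U_t$ and every $\psi\in S_\Ha$ there is a Hermitian operator $W$ on $\Ha$ such that $\la\psi|W|\psi\ra=Z(\psi)$ and
\begin{equation}\label{eq:linear}
|\la\phi|W|\phi\ra|\le\tfrac14Z(\psi)+5Z(\phi)\qquad\text{for all }\phi\in S_\Ha .
\end{equation}
\end{lemma}

\begin{proof}
For $k\in[t]$, $a\in[d_A]$ and $\phi\in S_\Ha$ set
\begin{displaymath}
Q_{ka}=d_AU_k^\dag P_aU_k-\id_\Ha,\qquad x_{ka}(\phi)=\sqrt{d_A\,p^A_{U_k\phi}(a)}-1 .
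\end{displaymath}
Directly from the definitions,
\begin{displaymath}
\la\phi|Q_{ka}|\phi\ra=x_{ka}(\phi)\big(2+x_{ka}(\phi)\big),\qquad
Z(\phi)=\frac1{2td_A}\sum_{k,a}x_{ka}(\phi)^2 .
\end{displaymath}
Hence the operator
\begin{displaymath}
W=\frac1{2td_A}\sum_{k,a}\frac{x_{ka}(\psi)}{2+x_{ka}(\psi)}\,Q_{ka}
\end{displaymath}
satisfies $\la\psi|W|\psi\ra=Z(\psi)$. For $x\ge-1$ we have $2+x\ge\max(1,|x|)$, so $|x/(2+x)|$ is at most $|x|$ and at most $1$. Thus for every real $y$,
\begin{displaymath}
\Big|\frac{x}{2+x}\,(2y+y^2)\Big|\le2|x||y|+y^2\le\tfrac14x^2+5y^2 .
\end{displaymath}
To obtain \eqref{eq:linear}, take $x=x_{ka}(\psi)$ and $y=x_{ka}(\phi)$, sum over $k,a$ and divide by $2td_A$.
\end{proof}

A Hermitian form is comparable to its norm on a set whose measure is easy to compute.

\begin{lemma}\label{le:cap}
Let $W$ be a Hermitian operator on an $n$-dimensional complex Hilbert space and let $\delta\in(0,1/2)$. A uniformly distributed unit vector $\phi$ satisfies $|\la\phi|W|\phi\ra|\ge(1-2\delta)\|W\|$ with probability at least $\delta^{n-1}$.
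\end{lemma}

\begin{proof}
Take an orthonormal eigenbasis $v_1,\ldots,v_n$ with eigenvalues $\mu_1,\ldots,\mu_n$, where $|\mu_1|=\|W\|$, and put $p(i)=|\la v_i|\phi\ra|^2$. If $p(1)\ge1-\delta$, then
\begin{displaymath}
|\la\phi|W|\phi\ra|=\Big|\sum_i\mu_ip(i)\Big|\ge(1-\delta)\|W\|-\delta\|W\| .
\end{displaymath}
By \eqref{eq:dirichlet}, $p$ is uniformly distributed on $\Delta_{n-1}$. The set $\{p(1)\ge1-\delta\}$ is the image of the simplex under the contraction with ratio $\delta$ towards its first vertex, so it has probability $\delta^{n-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spread}]
The operator of Lemma \ref{le:linear} has $\|W\|\ge Z(\psi)$. By Lemma \ref{le:cap} with $\delta=1/4$, we have $|\la\phi|W|\phi\ra|\ge Z(\psi)/2$ on a set of measure at least $4^{1-d}$. On this set \eqref{eq:linear} gives $5Z(\phi)\ge Z(\psi)/4$.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:moment}}

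This time we contract the simplex $\Delta=\Delta_{d_A-1}$ towards its centre $u$. Under $\sigma$, the vector $p^A_\phi$ has the density $f$ from \eqref{eq:dirichlet} with $n=d_A$ and $m=d_B$. Let $p\in\Delta$ have positive coordinates and put $s_a=\sqrt{d_Ap(a)}$. The inequalities $1+s^2\ge2s$ and $s\le e^{s-1}$ give
\begin{displaymath}
\frac{p(a)+u(a)}{2p(a)}=\frac{1+s_a^2}{2s_a^2}\ge\frac1{s_a}\ge e^{1-s_a}.
\end{displaymath}
Multiply over $a$ and raise to the power $d_B-1$. Since $\sum_a(1-s_a)=d_A(1-F(p,u))=d_AD_H(p,u)^2$, the result is
\begin{displaymath}
f\Big(\frac{p+u}2\Big)\ge f(p)\exp\Big((d-d_A)D_H(p,u)^2\Big).
\end{displaymath}
The integral of the right-hand side over $\Delta$ is the quantity to be estimated. As $(\Delta+u)/2\subseteq\Delta$, the integral of the left-hand side is
\begin{displaymath}
2^{d_A-1}\int_{(\Delta+u)/2}f(q)\,dq\le2^{d_A-1}.
\end{displaymath}
This proves the proposition, and the proof of Theorem \ref{th:fur} is complete. \qed

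\subsubsection{Uncertainty over product states}

The data hiding scheme of \cite{Ada} rests on a version of the theorem for product states and a single unitary \cite[Example 2.9]{Ada}. It follows from the same argument if the random state $\phi$ is chosen to be a product.

\begin{theorem}\label{th:product}
Let $\varepsilon\in(0,1)$ and $d_A,d_B\ge200/\varepsilon$, and let $U$ be a Haar distributed unitary transformation of $\Ha$. With probability at least $1-e^{-\varepsilon d/40}$,
\begin{displaymath}
F(p^A_{U(\alpha\otimes\beta)},u)\ge1-\varepsilon\qquad\text{for all unit vectors }\alpha\in\Ha_A,\ \beta\in\Ha_B .
\end{displaymath}
\end{theorem}

\begin{proof}
Take $t=1$, and let $\nu$ be the law of $\alpha\otimes\beta$ for independent uniformly distributed unit vectors $\alpha,\beta$. Fix $U$ and a product state $\psi=\alpha_0\otimes\beta_0$. With $W$ from Lemma \ref{le:linear}, put $h(\alpha,\beta)=\la\alpha\otimes\beta|W|\alpha\otimes\beta\ra$. This is a Hermitian form in each variable separately, and $h(\alpha_0,\beta_0)=Z(\psi)$.

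We use Lemma \ref{le:cap} twice, with $\delta=1/8$. First, $|h(\alpha,\beta_0)|\ge\frac34Z(\psi)$ for a set of $\alpha$ of measure at least $8^{-d_A}$. Next, for each such $\alpha$, we have $|h(\alpha,\beta)|\ge\frac9{16}Z(\psi)\ge\frac12Z(\psi)$ for a set of $\beta$ of measure at least $8^{-d_B}$. By \eqref{eq:linear},
\begin{displaymath}
\nu\big\{\phi\colon Z(\phi)\ge Z(\psi)/20\big\}\ge8^{-d_A-d_B}.
\end{displaymath}
Now argue as in \eqref{eq:fubini}, with $\nu$ in place of $\sigma$. Since $d_A,d_B\le\varepsilon d/200$, the probability that $Z>\varepsilon$ at some product state is at most
\begin{displaymath}
8^{d_A+d_B}\,2^{d_A}e^{-(d-d_A)\varepsilon/20}
\le\exp\Big(\varepsilon d\Big(\frac{\log128+\frac1{20}}{200}-\frac1{20}\Big)\Big)\le e^{-\varepsilon d/40}. \qedhere
\end{displaymath}
\end{proof}

\section{Concluding remarks}

We have proved the fidelity uncertainty relation of \cite{Ada} in its full range of parameters and with the same form of the probability estimate (Theorem \ref{th:fur}), together with its version for product states (Theorem \ref{th:product}). These are the probabilistic inputs to the locking and data hiding schemes of that paper.

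The Haar measure enters only through the fact that $U_1\phi,\ldots,U_t\phi$ are independent and uniformly distributed for each fixed $\phi$. The joint law at two different states is never needed, because the passage from one state to all states is deterministic. Accordingly, we neither use nor reprove the auxiliary result \cite[Theorem 2.2]{Ada} on subgaussian increments and Gaussian widths of arbitrary sets of states, from which the Euclidean embeddings in \cite{Ada} are derived.

\end{document}
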